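\documentclass{ifacconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}[thm]{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}
\begin{frontmatter}

\title{Sharp bounds for effort constraint representations of differential operator Dirac structures on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Van der Schaft and Maschke conjectured that a Dirac structure given by a pair of constant coefficient differential operators in one spatial variable can always be written with a skew-adjoint differential operator and effort constraints. We show that this holds precisely when the polynomial matrix acting on the flows has constant rank on the complex plane. The main result determines the cost of repairing the conjecture by auxiliary efforts, still with constant coefficients. For every such structure, and all numbers of auxiliary efforts and Lagrange multipliers, we decide whether a representation exists and find the least number of extra boundary variables it creates. The answer is governed by the oscillation of a Cauchy index. There are structures with one flow, one effort and $d$ boundary variables for which $n$ auxiliary variables, $1\le n\le d$, force $d-n$ extra boundary variables and differential order $2\lceil d/n\rceil-1$. This is the worst case among structures with a proper transfer matrix and at most $n$ flows. The main result has a counterpart for Lagrangian subspaces.
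\end{abstract}

\end{frontmatter}

\section{Introduction}

In a port-Hamiltonian model the routing of power is recorded by a Dirac structure, which on a bounded spatial domain has to include boundary variables. These were constructed for systems of conservation laws in \cite{JGP} and for skew-adjoint operators of any order on an interval in \cite{LZM}. In \cite{SM} they were obtained for implicit relations
\begin{equation}\label{pair}
F(\partial)f+E(\partial)e=0,\qquad \partial=\tfrac{d}{dz},
\end{equation}
between $m$ flows and $m$ efforts. Section 4.1 of that paper ends with the conjecture that each such Dirac structure is also given by a skew-adjoint operator with effort constraints,
\begin{equation}\label{conj}
f=J(\partial)e+G^\top(-\partial)\lambda,\qquad G(\partial)e=0 .
\end{equation}
The finite-dimensional statement is true; see \cite{DAE,MS}. On Hilbert spaces a representation by closed skew-adjoint operators, not required to be differential, is given in \cite{FR}. Pairs of differential operators are studied further in \cite{implicit,GPPS}. We know of no treatment of the conjecture itself.

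The conjecture already fails for $e=\partial f$, and the present paper determines by how much it fails in general. We allow in \eqref{conj} $c$ multipliers and $k$ {\it auxiliary efforts}, whose flows are set to zero. The enlarged system may have solutions with $f=e=0$. If these form a space of dimension $h$, then it needs exactly $h$ more boundary variables at each end point than \eqref{pair}. Our main result, Theorem~\ref{main}, gives the least $h$ for every structure \eqref{pair} and all $k,c$, without any assumption on properness or on multiplicities of poles. It has the following consequences.
\begin{itemize}
\item The least possible $k$ is an explicit local invariant, at most $m$. It is zero exactly when $F$ has constant rank on $\C$ (Theorem~\ref{kappa}).
\item For a given total $k+c$, the least $h$ is, up to a parity correction, a truncated variation of a Cauchy index. The least $k$ compatible with $h=0$ is explicit, and is unbounded even for $m=1$ (Theorem~\ref{closed} and Example~\ref{foster}).
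\item Let the transfer matrix $-F^{-1}E$ exist and be proper, of McMillan degree $d$, and let $m\le n\le d$. With $n$ auxiliary variables one can achieve $h\le d-n$ together with order at most $2\lceil d/n\rceil-1$. Neither bound can be lowered (Theorem~\ref{order}).
\end{itemize}

Two lines of earlier work are close to ours. Structured {\it first-order} realizations, whose size grows with the McMillan degree, are classical; see \cite{DQV} for a general construction. In knot theory, \cite{BF} expressed the least size of a Hermitian matrix over $\R[t^{\pm1}]$ presenting a given linking form, regular at $t=\pm1$, through signatures and nullities. Their theorem is the analogue of our case $c=h=0$, and Section~\ref{sec:prime} uses their idea of distributing elementary factors over a diagonal matrix according to their signs. We have to admit poles at the fixed point $s=0$ of the involution. These require $2\times2$ blocks, as in the canonical forms of \cite{DS}. The exchange between $k$, $c$ and $h$, and the resulting sharp bounds, appear to be new.

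\section{Recall of rational matrices and their poles}\label{sec:recall}

Polynomial and rational matrices have real coefficients, $\K=\R(s)$, and functions of $z$ are smooth on $\R$. A polynomial matrix is {\it left prime} if it has full row rank at every point of $\C$. We use the following facts from \cite{PW,Kailath}.

If $A$ has full row rank over $\K$, then $A(\partial)$ is surjective. If $A$ has full column rank, then $\dim\ker A(\partial)$ is the sum of the degrees of its invariant factors; otherwise it is infinite. The kernel of a left prime operator is {\it controllable}, that is, the image of a differential operator. A controllable behavior is determined by its transfer matrix. Finally, let $T=-F^{-1}E$ with $[F\ E]$ left prime. The number $d(T)$ of finite poles of $T$, with multiplicity, equals $\deg\det F$. It is also the codimension of $\{y\mid Ty\text{ polynomial}\}$ in the space of polynomial vectors.

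Write $A^*(s)=A^\top(-s)$, and call $A$ {\it $\eps$-symmetric} if $A^*=\eps A$. Dirac structures correspond to $\eps=-1$; the sign $\eps=1$ is carried along for Section~\ref{sec:lag}. For $\eps$-symmetric $T$ and real $t$ define the Hermitian matrix
\[
\widehat T(t)=iT(it)\ \ (\eps=-1),\qquad \widehat T(t)=T(it)\ \ (\eps=1).
\]
Put $\Omega=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Near any $\xi\in\C$ there is a factorization
\begin{equation}\label{local}
T=X(\Delta\oplus A)Y,
\end{equation}
real if $\xi$ is real, with $X,Y,A$ analytic and $X,Y$ invertible. Here $\Delta$ is a direct sum of {\it polar blocks} of the following kinds, with exponents $a\ge1$:
\begin{itemize}
\item[(i)] for $\xi\notin i\R$, scalars $(s-\xi)^{-a}$;
\item[(ii)] for $\xi=i\omega\ne0$, scalars $\delta$ with $\widehat\delta(t)=\pm(t-\omega)^{-a}$;
\item[(iii)] for $\xi=0$, scalars $\pm s^{-a}$ with $(-1)^a=\eps$, and blocks $s^{-a}\Omega$ with $(-1)^a=-\eps$.
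\end{itemize}
In (ii) and (iii) moreover $X=Y^*$, where a germ at $\xi$ is always accompanied by the conjugate germ at $\bar\xi$.

Case (i) is the local Smith--McMillan form. The other cases express the sign characteristic, cf.\ \cite{MNTX}, and are obtained as follows. Factor out the lowest power of $t-\omega$, respectively $s$. A constant congruence and a Schur complement split off an invertible analytic block $U$, whose value $U_0$ at the point is a diagonal sign matrix or a sum of copies of $\Omega$. Then $U=R^*U_0R$, with $R=(U_0^{-1}U)^{1/2}$ given by the binomial series. Repeat until no pole is left.

Let $\nu(\xi)$ be the size of $\Delta$, and $\nu_{\max}=\max_\xi\nu(\xi)$. Thus $\nu(\xi)$ counts the singular values of $T$ that are unbounded near $\xi$, and it is the corank of $F(\xi)$ in a left prime fraction. For $\omega\in\R$ let $r(\omega)$ and $l(\omega)$ count the eigenvalues of $\widehat T(t)$ tending to $+\infty$ as $t\to\omega$ from the right and from the left. They are the numbers of positive eigenvalues of $\widehat\Delta$ on either side of $\omega$. Since $\widehat T(-t)=\eps\overline{\widehat T(t)}$,
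\begin{equation}\label{sym}
r(-\omega)=\begin{cases}\nu(i\omega)-l(\omega),&\eps=-1,\\ l(\omega),&\eps=1.\end{cases}
\end{equation}
The {\it counts} $\nu,r,l$ are additive under direct sums. By the min-max principle they are unchanged when an $\eps$-symmetric polynomial matrix is added to $T$, and they do not increase under $T\mapsto B^*TB$ with $B$ polynomial.

We also need a theorem of \cite{Witt}: a nondegenerate quadratic form in at least three variables over $\R(y)$, which is indefinite for all but finitely many real $y$, has a nontrivial zero. Let $H$ be nonsingular and $\eps$-symmetric, with $\widehat H(t)$ indefinite for almost all $t$. Multiply $H$ by $s$ if $\eps=-1$, and diagonalize it over $\K$, with entries $a_j(y)$, $y=-s^2$. On a vector with components $\alpha_j(y)+s\beta_j(y)$ the form takes the value $\sum a_j(\alpha_j^2+y\beta_j^2)$. Witt's theorem applies to this expression, so $H$ has an isotropic vector. Splitting off hyperbolic planes one at a time gives the following.

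\begin{proposition}\label{witt}
Let $H$ be nonsingular and $\eps$-symmetric. If $\widehat H(t)$ has at least $c$ eigenvalues of each sign for almost all $t$, then the form $y_1^*Hy_2$ vanishes on a $\K$-subspace of dimension $c$.
\end{proposition}

\section{Effort constraint representations with auxiliary variables}\label{sec:rep}

Throughout, $F,E$ are $m\times m$ polynomial matrices with
\begin{equation}\label{hyp}
FE^*=\eps EF^*,\qquad [F\ E]\text{ left prime},
\end{equation}
and $\cB$ is the set of solutions of \eqref{pair}. For $\eps=-1$ these are the hypotheses of \cite{SM}. Adding $k$ auxiliary efforts $\mu$ to \eqref{conj} gives
\[
\begin{bmatrix}f\\0\end{bmatrix}=\mathcal J(\partial)\begin{bmatrix}e\\ \mu\end{bmatrix}+\mathcal G^*(\partial)\lambda,\qquad \mathcal G(\partial)\begin{bmatrix}e\\ \mu\end{bmatrix}=0,
\]
with $\mathcal J^*=\eps\mathcal J$ and $c$ multipliers $\lambda$. In terms of the {\it auxiliary variables} $w=(\mu,\lambda)$ these are exactly the systems
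\begin{equation}\label{model}
f=J(\partial)e+B^*(\partial)w,\qquad H(\partial)w=B(\partial)e,
\end{equation}
where $J,H$ are $\eps$-symmetric, $H$ has size $k+c$, and the lower right $c\times c$ block of $H$ is zero. We call this a system of {\it type} $(k,c)$. Because of the zero block,
\begin{equation}\label{inertia}
\widehat H(t)\text{ has at most $k$ eigenvalues of each sign.}
\end{equation}
A solution with $f=e=0$ is called {\it hidden}, and $h$ denotes the dimension of the space of hidden solutions.

\begin{definition}
The system \eqref{model} is a {\it representation} of $\cB$ if $h<\infty$ and the pairs $(f,e)$ occurring in its solutions are exactly the elements of $\cB$.
\end{definition}

The condition $h<\infty$ says that $[H\ B]$ has full row rank over $\K$. It only excludes that, after a unimodular change of $w$, some auxiliary variable is absent from the equations. By the Smith form, solutions on a compact interval extend to $\R$, so a representation is valid on every such interval.

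We first reduce to nonsingular $F$. Let $\rho=m-\rank_\K F$. Substituting $Uf$ for $f$ and $(U^*)^{-1}e$ for $e$, with $U$ unimodular, preserves \eqref{hyp} and the form \eqref{model}, with the same $H$ and $h$. Together with row operations this yields $F=F_0\oplus0_\rho$ with $\det F_0\neq0$. By \eqref{hyp} the lower left block of $E$ then vanishes and its lower right block is unimodular. Further row operations give $E=E_0\oplus I_\rho$. Hence, with $f=(f',f'')$ and $e=(e',e'')$,
\[
\cB=\cB_0\times\{(f'',e'')\mid e''=0\},
\]
where $\cB_0$ is controllable with $\eps$-symmetric transfer matrix
\[
T=-F_0^{-1}E_0 .
\]
Fix such a reduction, the trivial one if $\rho=0$. From now on $\nu,r,l$ and $d=d(T)$ refer to this $T$. In particular $\nu(\xi)=\rank_\K F-\rank F(\xi)$.

Consider a representation of $\cB$. A unimodular change of $w=(w_1,w_2)$ gives $H=H_1\oplus0$ with $H_1$ nonsingular. Let $B_1,B_2$ be the corresponding row blocks of $B$; then $B_2$ has full row rank. The efforts that occur form $\ker B_2(\partial)$, which must equal $\{e''=0\}$. Thus $B_2=[0\ V]$ with $V$ unimodular of size $\rho$, and the equation for $f''$ merely expresses $w_2$ in the other variables. What remains is a representation of $\cB_0$ with matrix $H_1$ and the same $h$. Conversely, a representation $(J,B,H_1)$ of $\cB_0$ gives the representation
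\begin{equation}\label{pad}
(J\oplus0_\rho,\ B\oplus I_\rho,\ H_1\oplus0_\rho)
\end{equation}
of $\cB$, again with the same $h$.

The next notion describes the possible numbers of positive eigenvalues of $\widehat{H_1^{-1}}(t)$.

\begin{definition}
An {\it $n$-profile} for $T$ is an integer-valued step function $p$ on $\R$, with finitely many jumps, such that
\begin{itemize}
\item away from the jumps, $p(-t)=n-p(t)$ if $\eps=-1$, and $p(-t)=p(t)$ if $\eps=1$;
\item for every $\omega\in\R$ both numbers
\[
u(\omega)=p(\omega-)-l(\omega),\quad v(\omega)=p(\omega+)-r(\omega)
\]
lie in $[0,n-\nu(i\omega)]$.
\end{itemize}
Its {\it cost} is $\sum_{\omega\in\R}|v(\omega)-u(\omega)|$.
\end{definition}

\section{Representations without hidden solutions}\label{sec:prime}

In this section $T$ is any $\eps$-symmetric rational matrix. A {\it prime realization} of size $n$ is an identity
\begin{equation}\label{real}
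T=J+B^*H^{-1}B
\end{equation}
with $J,B,H$ polynomial, $H$ nonsingular and $\eps$-symmetric of size $n$, and $[H\ B]$ left prime. Its {\it index} $p(t)$ is the number of positive eigenvalues of $\widehat{H^{-1}}(t)$.

For a prime realization the solution set of $H(\partial)w=B(\partial)e$ is controllable, and so is its image in the variables $(f,e)$. Hence \eqref{model} represents the controllable behavior with transfer matrix $T$. Choose polynomial $X,Y$ with $HX+BY=I$. Then every solution satisfies
\begin{equation}\label{obs}
w=\eps X^*Be+Y^*(f-Je),
\end{equation}
so $h=0$. Furthermore $Y^*TY-H^{-1}$ is polynomial. Together with \eqref{real} this shows that $T$ and $H^{-1}$ have the same counts. In the factorization \eqref{local} of $H^{-1}$ the block $A$ is invertible at $\xi$, because $H$ is polynomial. At $\xi=i\omega$ both $u(\omega)$ and $v(\omega)$ therefore equal the number of positive eigenvalues of $\widehat A(\omega)$, a matrix of size $n-\nu(i\omega)$. Thus $n\ge\nu_{\max}$, and the index is an $n$-profile of cost zero.

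Conversely, let $n\ge\nu_{\max}$ and let $p$ be an $n$-profile of cost zero.

{\it Construction of $H$.} Complete the polar blocks of $T$ at $0$ to size $n$ by blocks of the form (iii) with $a=0$. For $\eps=1$ take $v(0)$ entries $1$ and fill up with entries $-1$. For $\eps=-1$, \eqref{sym} gives $u(0)+v(0)=n-\nu(0)$, and we take $u(0)=v(0)$ copies of $\Omega$. To each scalar block attach the monomial $\phi_j$ equal to it. To each block $s^{-a}\Omega$ attach two monomials $\phi_j=s^{-a-1}$ and $\phi_{j+1}=-s^{-a-1}$. These $n$ monomials are $\eps$-symmetric, and exactly $p(0+)$ of the $\widehat\phi_j$ are positive for $t>0$.

Next we build even polynomials $g_j$ with $g_j(0)=1$, such that $D=\diag(\phi_j/g_j)$ has the polar blocks of $T$ outside $0$. Start from $g_j=1$, and visit the poles $i\omega$, $\omega>0$, in increasing order. Inductively, just left of $\omega$ the matrix $\widehat D$ has $p(\omega-)$ positive entries. By the profile inequalities,
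\[
p(\omega-)\ge l(\omega),\qquad n-p(\omega-)\ge\nu(i\omega)-l(\omega).
\]
So the blocks $\pm(t-\omega)^{-a}$ can be assigned to distinct entries of $\widehat D$ having the same sign to the left of $\omega$. Multiply each corresponding $g_j$ by $(1+s^2/\omega^2)^a$. This creates the assigned block, up to a positive analytic factor, and changes no sign on $(0,\omega)$. To the right of $\omega$ there are now $p(\omega-)-l(\omega)+r(\omega)=p(\omega+)$ positive entries.

For each set $\{\pm\xi,\pm\bar\xi\}$ of poles off $i\R$, let $\pi$ be the product of $1-s/\zeta$ over its elements $\zeta$. This polynomial is real, even and positive on $i\R$. Multiply $g_1,\dots,g_{\nu(\xi)}$ by the powers of $\pi$ given by the exponents at $\xi$.

Finally let $H$ be block diagonal, with entry $g_j/\phi_j$ for a scalar block, and with $s^a\Gamma(g_j,g_{j+1})$ for a block $s^{-a}\Omega$. Here
\begin{align*}
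\Gamma(g,g')&=\begin{bmatrix}s(g-g')&\frac12(g+g')\\[1mm]-\frac12(g+g')&\frac{1}{4s}(g'-g)\end{bmatrix}\\
&=W^*\begin{bmatrix}sg&0\\0&-sg'\end{bmatrix}W,\qquad W=\begin{bmatrix}1&\frac1{2s}\\[1mm]1&-\frac1{2s}\end{bmatrix}.
\end{align*}
For our arguments $g,g'$ the difference is divisible by $s^2$, so $\Gamma$ is polynomial and $\Gamma(0)=\Omega$. Hence $H^{-1}$ has the polar blocks of $T$ at $0$. On $\C\setminus\{0\}$ it is analytically congruent to $D$. So $H^{-1}$ has the polar blocks of $T$ everywhere, and its index is $p$.

{\it Construction of $B$.} This step uses only that $T$ and $H^{-1}$ have the same polar blocks. Select one point $\xi$ from each set $\{\pm\xi,\pm\bar\xi\}$ of poles, and write there
\[
T=X(\Delta\oplus A)Y,\qquad H^{-1}=X_1(\Delta\oplus A_1)Y_1 .
\]
Let $\iota$ be the matrix of the shape of $B$ with $I_{\nu(\xi)}$ in its upper left corner and zeros elsewhere. Prescribe near $\xi$
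\[
B=Y_1^{-1}\iota Y,\qquad B^*=X\iota^\top X_1^{-1}.
\]
On $i\R$ the two prescriptions agree. Off $i\R$ the second one specifies $B$ near $-\xi$. They make $T-B^*H^{-1}B$ analytic at $\xi$. Since $A_1(\xi)$ is invertible, they also give $[H\ B]$ and $[H\ B]^*$ rank $n$ at $\xi$. These properties depend on finitely many Taylor coefficients, so by Hermite interpolation a real polynomial matrix $B$ has them at all selected points. By symmetry they hold at all poles, and elsewhere they are automatic. We have proved the following.

\begin{proposition}\label{prime}
$T$ has a prime realization of size $n$ and index $p$ if and only if $n\ge\nu_{\max}$ and $p$ is an $n$-profile of cost zero.
\end{proposition}

\section{Auxiliary variables versus boundary variables}\label{sec:trade}

We return to $\cB$. The main point is that the hidden solutions of any representation split off as a second system of the same kind, whose poles can be chosen to compensate those of $T$.

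{\it Lower bound.} Take a representation of type $(k,c)$ and reduce it as in Section~\ref{sec:rep}. This gives a representation $(J,B,H)$ of $\cB_0$, with $H$ nonsingular of size $n=k+c-\rho$. It satisfies \eqref{real}, but $[H\ B]$ need not be left prime. Equip
\[
L=\R[s]^n/H\R[s]^n
\]
with the nondegenerate pairing $y_1^*H^{-1}y_2\in\K/\R[s]$. Its coefficient of $s^{-1}$ at infinity is a nondegenerate real bilinear form, for which submodules have the same orthogonal complements. Thus the dimensions of a submodule and of its complement add up to $\dim L$.

Let $L_0$ be generated by the columns of $B$. We count three dimensions.
\begin{itemize}
\item $B^*(\partial)$ maps $\ker H(\partial)$ onto $\ker F_0(\partial)$, and its kernel there consists of the hidden solutions. Hence
\begin{equation}\label{deg}
\dim L=\deg\det H=d+h.
\end{equation}
\item $\dim L/L_0$ is the sum of the degrees of the invariant factors of $[H\ B]$, or equally of $[H\ B]^*$. This sum is $h$, so $\dim L_0=d$.
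\item The surjection $y\mapsto By$ onto $L_0/(L_0\cap L_0^\perp)$ has kernel $\{y\mid Ty\text{ polynomial}\}$. So this quotient also has dimension $d$.
\end{itemize}
It follows that $L=L_0\oplus L_0^\perp$. Let the columns of $B'$ generate $L_0^\perp$, and put $T'=B'^*H^{-1}B'$. The third count, applied to $B'$, gives $d(T')=h$. Moreover $B^*H^{-1}B'$ is polynomial and $[H\ B\ B']$ is left prime. Hence there is a prime realization
\begin{equation}\label{split}
T\oplus T'=\widetilde J+[B\ B']^*H^{-1}[B\ B'].
\end{equation}
Let $p$ be its index, and let $\nu',r',l'$ be the counts of $T'$. By Proposition~\ref{prime}, at each $\omega$ there is an integer $q$ with $0\le q\le n-\nu-\nu'$ such that
\[
p(\omega-)-l=q+l',\qquad p(\omega+)-r=q+r' .
\]
Thus $p$ is an $n$-profile for $T$, of cost at most $\sum_\omega\nu'(i\omega)\le h$. By \eqref{inertia} it satisfies $n-k\le p\le k$.

{\it Attainment.} Let $n=k+c-\rho\ge\nu_{\max}$, and let $p$ be an $n$-profile with $n-k\le p\le k$. Put $\gamma=v-u$, so that $\gamma(-\omega)=-\eps\gamma(\omega)$ by \eqref{sym}. Form a diagonal matrix $T'$ containing, for each $\omega\ge0$, exactly $|\gamma(\omega)|$ entries
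\[
\pm\frac{s}{s^2+\omega^2}\quad(\eps=-1),\qquad \pm\frac1{s^2+\omega^2}\quad(\eps=1).
\]
Choose their signs so that the residues of $\widehat{T'}$ at $\omega$ have the sign of $\gamma(\omega)$. Then $d(T')$ is the cost of $p$, and $r'=\max(\gamma,0)$, $l'=\max(-\gamma,0)$ on all of $\R$. Consequently
\[
v-r'=u-l'=\min(u,v)\in[0,\,n-\nu-|\gamma|\,].
\]
So $p$ is a profile of cost zero for $T\oplus T'$, and Proposition~\ref{prime} provides \eqref{split} with index $p$. In the associated system set the efforts belonging to $T'$ equal to zero, and discard the equations for their flows. What remains represents $\cB_0$. By \eqref{obs} its hidden solutions correspond bijectively to the flows of $T'$ at zero effort, so $h=d(T')$.

Now pass to \eqref{pad}. By Proposition~\ref{witt}, the form $H\oplus0_\rho$ vanishes on a $\K$-subspace of dimension $\max(n-k,0)+\rho\ge c$. The polynomial vectors in a $\K$-subspace form a direct summand. A unimodular change of $w$ therefore produces the required zero block. This proves our main result.

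\begin{theorem}\label{main}
Let $F,E$ satisfy \eqref{hyp}, let $k,c\ge0$, and put $n=k+c-\rho$. Then $\cB$ has a representation of type $(k,c)$ if and only if $n\ge\nu_{\max}$ and there is an $n$-profile $p$ for $T$ with $n-k\le p\le k$. The least $h$ among these representations equals the least cost of such a profile.
\end{theorem}

\subsection{Hidden solutions are boundary variables}

Let $\eps=-1$. Write the elements of $\cB$ as $f=E^*(\partial)\ell$, $e=F^*(\partial)\ell$. The minimal factorization in \cite{SM} yields boundary variables $b=Z(\partial)\ell$, taking arbitrary values at any given point, and an invertible symmetric matrix $\Sigma$, such that
\[
e_1^\top f_2+e_2^\top f_1=\partial(b_1^\top\Sigma b_2).
\]
If $\rho=0$ and $T$ is proper, then $\dim b=d$.

For a representation put $M=\left[\begin{smallmatrix}J&B^*\\-B&H\end{smallmatrix}\right]$ and $y=(e,w)$, so that \eqref{model} reads $M(\partial)y=(f,0)$. In the calculus of \cite{QDF}, the matrix $(M^\top(\zeta)+M(\eta))/(\zeta+\eta)$ defines a symmetric bilinear differential operator $\beta$ with
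\begin{equation}\label{green}
\partial\beta(y_1,y_2)=y_1^\top M(\partial)y_2+y_2^\top M(\partial)y_1 .
\end{equation}
The number of boundary variables needed at an end point $z_0$ is the rank of $\beta(\cdot,\cdot)(z_0)$ on the solution space.

To compute it, apply \eqref{obs} to \eqref{split}, with the flows and efforts of $T'$ equal to zero. This gives a differential operator lifting each element of $\cB$ to a solution. Every solution is uniquely a lift plus a hidden solution. By cutting off $\ell$, a lift can be given compact support without being changed near $z_0$. Integrating \eqref{green} up to $z_0$ then shows that $\beta=b_1^\top\Sigma b_2$ on lifts, and that lifts are orthogonal to hidden solutions.

Suppose a hidden solution $y_1=(0,w)$ is orthogonal to all solutions at $z_0$, and hence, by \eqref{green}, at every point. Let $\psi$ have compact support. Since $[-B\ H]$ has a rational right inverse, the equation $[-B\ H](\partial)y_2=\psi$ has a solution that vanishes far to the left and is an exponential polynomial far to the right. There it agrees with a global solution of \eqref{model}. Integrating \eqref{green} gives $\int w^\top\psi\,dz=0$. Thus $w=0$, and $\beta$ is nondegenerate on the hidden solutions.

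\begin{proposition}
For $\eps=-1$, a representation needs exactly $\dim b+h$ boundary variables at each end point.
\end{proposition}

\subsection{The effort constraint conjecture}

Define
\[
\kappa=\max_{\omega\in\R}\ \max\big\{\lceil\nu_{\max}/2\rceil,\ r(\omega),\ \nu(i\omega)-r(\omega)\big\}\le m .
\]
By \eqref{sym} the constant $p=\kappa$ is a $2\kappa$-profile. So Theorem~\ref{main} gives a representation of type $(\kappa,\kappa+\rho)$.

The matching lower bound holds under a much weaker reading of the conjecture. Take any system \eqref{model} of type $(k,c)$, possibly with $h=\infty$, and assume only that its solutions of {\it compact support} satisfy \eqref{pair}. Its solutions over $\K$ then satisfy $Ff+Ee=0$, as one sees by clearing denominators and applying the result to a test function. They form a space of dimension $m+k+c-\rank[H\ B]$, in which those with $f=e=0$ have dimension $k+c-\rank[H\ B]$. Hence they project onto all of $\ker_\K[F\ E]$.

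With $H=H_1\oplus0$ as in Section~\ref{sec:rep}, this forces $B_2=[0\ V]$ for some $V$, and $T=J'+B_{11}^*H_1^{-1}B_{11}$, where $J'$ and $B_{11}$ are the blocks of $J$ and $B_1$ belonging to $e'$. By \eqref{inertia} and the monotonicity of the counts, applied to $T$ and to $-T$, we get $\nu\le2k$, $r\le k$ and $\nu-r\le k$.

\begin{theorem}\label{kappa}
Under \eqref{hyp}, the least number of auxiliary efforts in a representation of $\cB$ is $\kappa$. No system \eqref{model} with $k<\kappa$ has all its compactly supported solutions satisfying \eqref{pair}. In particular, a Dirac structure \eqref{pair} can be written as \eqref{conj} if and only if $\rank F(\xi)$ is constant on $\C$.
\end{theorem}

\subsection{A closed formula}\label{sec:closed}

Let $\eps=-1$ and $n\ge\nu_{\max}$. Denote by $h_n$ the least cost of an $n$-profile. By Theorem~\ref{main} it is the least $h$ attainable with $k+c=n+\rho$ auxiliary variables in total.

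If $\omega>0$ and $i\omega$ is not a pole, let
\[
\sigma(\omega)=\sum_{|t|<\omega}\big(r(t)-l(t)\big),
\]
the Cauchy index of $\widehat T$ on $(-\omega,\omega)$; cf.\ \cite{BA}. Extend $\sigma$ to all $\omega\ge0$ by
\begin{equation}\label{sigma}
\begin{aligned}
\sigma(\omega)&=\sigma(\omega+)-2r(\omega)+\nu(i\omega)\\
&=\sigma(\omega-)-2l(\omega)+\nu(i\omega),
\end{aligned}
\end{equation}
the second line applying for $\omega>0$. Then $\sigma(0)=0$. Nonzero poles come in pairs, so (iii) gives $\sigma(\omega)+\nu(i\omega)\equiv\nu(0)\equiv d$ modulo $2$.

Substitute $\tau=2p-n-\sigma$ on $(0,\infty)$. By \eqref{sigma}, profiles correspond to the step functions $\tau\equiv n-d$ modulo $2$ whose one-sided limits at each $\omega\geq0$ lie in
\[
I(\omega)=\{y\in\R\mid |y+\sigma(\omega)|\le n-\nu(i\omega)\}.
\]
The cost becomes $|\tau(0+)|$ plus the total variation of $\tau$. Adding up distances between successive intervals shows that it is at least
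\begin{equation}\label{V}
\begin{aligned}
V_n=\sup\Big[&\big(|\sigma_1|+\nu_1-n\big)_+\\
&+\sum_{j<q}\big(|\sigma_{j+1}-\sigma_j|+\nu_j+\nu_{j+1}-2n\big)_+\Big].
\end{aligned}
\end{equation}
The supremum is over all finite sequences $0\le\omega_1<\dots<\omega_q$, with $\sigma_j=\sigma(\omega_j)$, $\nu_j=\nu(i\omega_j)$ and $y_+=\max(y,0)$.

This is a truncated variation, and as in \cite{LG} it is attained by moving only when forced. As $\omega$ increases, $I(\omega)$ runs through finitely many intervals. Start at $0$ and always go to the nearest point of the next interval. A maximal run of upward moves ends at a lower end point, and a maximal run of downward moves at an upper one. Choosing the $\omega_j$ at the ends of the runs shows that the distance travelled is at most $V_n$. Since $I(\omega)\subset I(\omega\pm)$, the value at a pole can be kept on a neighborhood of it, which gives a step function.

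All end points have the parity of $n-d$, so only the initial value $0$ can have the wrong parity. In that case replace it by $\pm1$, in the direction of the first move. This costs nothing extra unless there is no move, when it costs the unavoidable amount $1$.

Finally, cost zero means $p=(n+\sigma)/2$ on $(0,\infty)$. The condition $n-k\le p\le k$ then reads $2k\ge n+|\sigma|$ away from the poles. We obtain the following.

\begin{theorem}\label{closed}
Assume \eqref{hyp} with $\eps=-1$. For $n\ge\nu_{\max}$,
\[
h_n=\max\{V_n,\ (n-d)\bmod2\}.
\]
Let $n_0$ be the least integer of the parity of $d$ that is at least $\nu_{\max}$ and at least $\max_{\omega\ge0}(|\sigma(\omega)|+\nu(i\omega))$. Let $\sigma_{\max}$ be the maximum of $|\sigma|$ away from the poles. Then the least number of auxiliary efforts in a representation with no extra boundary variables is
\[
k_0=\tfrac12(n_0+\sigma_{\max}).
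\]
\end{theorem}

To bound $h_n$, let $d_j=\sum_{|t|\le\omega_j}\nu(it)$, so that $\nu_j\le d_j\le d$. By \eqref{sigma}, $|\sigma_1|+\nu_1-n\le d_1-n$. Likewise the $j$-th parenthesis in the sum in \eqref{V} is at most $d_{j+1}-d_j-2(n-\nu_j)$. This is at most $d_{j+1}-n$, and also at most $d_{j+1}-d_j$. Use the former type of bound for the first positive term of \eqref{V}, and the latter for all later terms. The sum telescopes, and
\begin{equation}\label{worst}
h_n\le d-n\qquad(\nu_{\max}\le n\le d).
\end{equation}

\begin{example}[Foster functions]\label{foster}
Let $m=1$. Let $F$ have degree $d\geq1$ and simple zeros $i\omega_1,\dots,i\omega_d$ on $i\R$, and let $E=-dF/ds$. Then $\widehat T(t)=\sum_j(t-\omega_j)^{-1}$, so $r=1$ and $l=0$ at each pole, and $\kappa=1$. Summing the jumps of the index $p$ of any representation gives
\begin{equation}\label{fos}
d-h\le p(\infty)-p(-\infty)=2p(\infty)-n\le k-c .
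\end{equation}
Hence $k+h\ge d+c$. With \eqref{worst} we find $k_0=d$, and $h_n=d-n$ for $1\le n\le d$. Each auxiliary effort saved costs exactly one boundary variable.
\end{example}

\begin{example}
The matrix $\Sigma$ does not determine $k_0$, even when its signature is zero, which is the condition in \cite{SM} for splitting $b$ into flows and efforts. Let
\[
T(s)=\sum_{j=1}^{2q}\eta_j\frac{2s}{s^2+j^2},
\]
with $q$ of the signs $\eta_j$ equal to $1$ and $q$ equal to $-1$. Then $d=4q$ and $\Sigma=\bigoplus_j\eta_jI_2$. For alternating signs Theorem~\ref{closed} gives $k_0=2$. If all positive signs come first, it gives $k_0=2q$.
\end{example}

\section{The order of a representation}

The {\it order} of \eqref{model} is the largest degree in $J,B,H$. Let $\eps=-1$, $\rho=0$ and $T$ proper. By \eqref{deg}, a representation with $n\geq1$ auxiliary variables and order at most $N$ satisfies $nN\ge d+h_n$. We show that for odd $N$ and $n\ge\nu_{\max}$ this inequality is sufficient.

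Take the matrix $H$ constructed in Section~\ref{sec:trade} from a profile of cost $h_n$, and diagonalize it over $\K$. The diagonal entries are odd functions, so scaling by powers of $s$ gives them all degree $N$. We obtain a rational matrix $C$ with $C^*HC=O(s^N)$ at infinity and $2\deg\det C=nN-d-h_n\ge0$. Dividing one column by a power of $s$, we arrange that
\begin{equation}\label{C}
C^*HC=O(s^N),\qquad \deg\det C=0 .
\end{equation}
By column reduction, $C$ is the product of a unimodular matrix, a matrix $\diag(s^{a_j})$ and a biproper matrix. Absorbing the first factor into $H$ and dropping the last, we may assume $C=\diag(s^{a_j})$ with $\sum a_j=0$. The space
\[
\mathcal Y=\{y\in\R[s]^n\mid C^{-1}y\text{ strictly proper}\}
\]
has dimension $\sum(a_j)_+$. If it is zero, then $C=I$ and $\deg H\le N$.

Otherwise we may assume $a_1>0>a_n$, and we pass to a neighboring lattice in the manner of \cite{Kneser}. Choose a real $\xi\ne0$ with $\det H(\xi)\ne0$. Choose $g\in\R^n$ with $g_n\ne0$ such that the row $\chi=g^\top H(-\xi)$ has $\chi_1\ne0$. Consider the $\R[s]$-module
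\[
\Lambda=\Big\{y\in\R[s]^n+\R\frac{g}{s-\xi}\ \Big|\ \chi\,y(-\xi)=0\Big\}.
\]
It equals $P\R[s]^n$ for a rational matrix $P$ that is analytic and invertible outside $\pm\xi$, with $\det P$ a constant multiple of $(s+\xi)/(s-\xi)$. For $y_1,y_2\in\Lambda$ the function $y_1^*Hy_2$ has at most simple poles, at $\pm\xi$. Its residues are multiples of $\chi y_1(-\xi)$ and $\chi y_2(-\xi)$, and so vanish. Hence $P^*HP$ is polynomial. Its determinant is a constant multiple of $\det H$, and its inverse has the same polar blocks as $H^{-1}$.

The pair $(P^*HP,P^{-1}C)$ again satisfies \eqref{C}. Its space $\mathcal Y$ is isomorphic to the space of $y\in\Lambda$ with $C^{-1}y$ strictly proper. Such a $y$ has $y_n=O(s^{-2})$, and is therefore polynomial because $g_n\ne0$. So we obtain a subspace of the old $\mathcal Y$, which misses the first unit vector because $\chi_1\ne0$. After finitely many steps $\deg H\le N$.

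With this $H$ construct $[B\ B']$ as in Section~\ref{sec:prime}, and the representation as in Section~\ref{sec:trade}. Let $Q$ be the polynomial part of $H^{-1}B$, and use $w-Q(\partial)e$ as the new auxiliary variable. This gives a system \eqref{model} with the same $H$ and $h$, in which $H^{-1}B$ is strictly proper. Then $\deg B<N$, and $J=T-B^*H^{-1}B$ has degree at most $N$. This proves sufficiency. By \eqref{worst}, $N=2\lceil d/n\rceil-1$ is admissible whenever $\nu_{\max}\le n\le d$.

In Example~\ref{foster} no smaller order is possible. For odd $N$ this follows from $nN\ge d+h\ge2d-n$. For even $N$ the coefficient $H_N$ of $s^N$ in $H$ is real and skew-symmetric, so $iH_N$ has signature zero. By \eqref{fos} and \eqref{deg},
\[
d-h\le 2p(\infty)-n\le n-\rank H_N\le nN-(d+h).
\]
Thus $nN\ge2d$, and $N\ge2\lceil d/n\rceil$.

\begin{theorem}\label{order}
Assume \eqref{hyp} with $\eps=-1$. Let $F$ be nonsingular and $T=-F^{-1}E$ proper of McMillan degree $d\ge1$, and let $\nu_{\max}\le n\le d$. Then $\cB$ has a representation of type $(n,0)$ with $h=h_n\le d-n$ and order at most $2\lceil d/n\rceil-1$. For the structures of Example~\ref{foster}, every representation with $n$ auxiliary variables has $h\ge d-n$ and order at least $2\lceil d/n\rceil-1$.
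\end{theorem}

\section{Generating functionals for Lagrangian subspaces}\label{sec:lag}

The differential operator Lagrangian subspaces of \cite{SM} are given by $P^\top(\partial)x+S^\top(\partial)e=0$, where $P^*S=S^*P$ and $[S^\top\ P^\top]$ is left prime. This is \eqref{hyp} for $\eps=1$, $F=S^\top$, $E=P^\top$, with $(e,x)$ in the role of $(f,e)$. The system \eqref{model} now states that $e=\delta\mathcal H/\delta x$ and $0=\delta\mathcal H/\delta w$, for the generating functional
\[
\mathcal H=\int\big(\tfrac12x^\top Jx+w^\top Bx-\tfrac12w^\top Hw\big)\,dz .
\]
Theorems~\ref{main} and~\ref{kappa} were proved for both signs, and so they apply to such functionals.

For the closed formula define the step function $\sigma$ by $\sigma(0)=0$ and \eqref{sigma}. The substitution of Section~\ref{sec:closed} applies, with $\tau$ and all end points of the parity of $n-\nu(0)$. Since now $u(0)=v(0)$, the initial value of $\tau$ is free of cost. If all intervals $I(\omega)$ meet, take $\tau$ constant, equal to an end point of their intersection. Otherwise intersect them for as long as possible, and start at the end point nearest to the next interval. The argument of Section~\ref{sec:closed} then gives the following.

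\begin{proposition}
Assume \eqref{hyp} with $\eps=1$, and let $n\ge\nu_{\max}$. The least $h$ for a generating functional with $n+\rho$ auxiliary variables is the supremum \eqref{V} with its first term omitted.
\end{proposition}

This supremum is zero exactly when $2n\ge\max(\nu+\sigma)+\max(\nu-\sigma)$ along the imaginary axis, which is the form of the bound in \cite{BF}. The proposition also quantifies the failure below that threshold.

\section{Conclusions}

A differential operator Dirac structure on the line is given by a skew-adjoint operator with effort constraints exactly when its flow matrix has constant rank. At most $m$ auxiliary efforts always restore such a description, but they may enlarge the set of boundary variables. The exact exchange between auxiliary efforts, multipliers and boundary variables is determined by the pole counts and by the order in which their signs occur along the imaginary axis. Among structures with a proper transfer matrix, Foster functions are extremal both for the extra boundary variables and for the order. We have not determined the least order when the number of multipliers is prescribed as well, and we have not considered representations whose coefficients depend on $z$.

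\end{document}
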